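# LOCAL MINIMAX RATES FOR SHARP BOUNDS IN MISSPECIFIED NONPARAMETRIC INSTRUMENTAL VARIABLES MODELS

Claude

*Autonomous unpublished manuscript*

Deaner (2019) bounds the structural function in a nonparametric instrumental variables (NPIV) model whose moment condition may fail by a known amount in the supremum norm. He estimates the bounds at rate $(\log n/n)^{s/(2s+d)}$, where $s$ is the Hölder smoothness of the reduced form and $d$ is the number of instruments. We show that at most the logarithm can be saved. No estimator is uniformly faster than $n^{-s/(2s+d)}$ on any Hölder neighborhood of any reduced form at which the moment inequality is strictly feasible and informative. This holds for every compact convex parameter space, every continuous linear functional and every $s$-smooth first stage, even a known one, given a bounded instrument density and errors that are regular under shifts. The proof shows that the program defining the bound has a finitely supported Lagrange multiplier at a dense set of such reduced forms. Under further conditions we find exact local rates. In the bounded-curvature Engel curve specification, with a truncated normal first stage, conditionally normal errors and $s>2$, the logarithm can be removed from the pointwise rate on an open dense set of reduced forms, but not everywhere.

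## INTRODUCTION

Thomas Reid observed in his *Essays on the Intellectual Powers of Man* of 1785 that the evidence for a conclusion "can be no greater than that of the weakest link of the chain". A conditional moment inequality is a chain with a continuum of links, one for each value of the instrument, and the data say little about any one of them. An econometrician may hope to escape Reid's verdict by averaging. If a bound spreads its weight over many links, then their errors should cancel. We show that in the NPIV model with imperfect instruments a smooth first stage defeats this hope. An arbitrarily small change in the way the instruments fail can shift all of the weight onto finitely many links.

The model is due to Deaner (2019). He shows that NPIV estimators are fragile under small failures of instrumental validity. As a remedy he bounds the failure in the supremum norm and estimates the envelopes of the resulting identified set. His Theorems 3.1 and 3.2 deliver the uniform rate of nonparametric regression, without a lower bound.

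There is reason to expect that one could do much better. Each value of an envelope is a single number. Under valid instruments, a large class of functionals satisfies the condition for root-$n$ estimation in Severini & Tripathi (2012), and Deaner's Theorem 2.4 identifies the same class as robust to misspecification. The value of a finite linear program can also be estimated at rate root-$n$ (Voronin (2025)). A worst-case lower bound built on one unfavorable design would leave open that the envelopes are easy to estimate in typical designs.

Our main result, Theorem 2.2, rules this out. Fix any compact convex parameter space, any continuous linear functional, and any first stage as smooth as the reduced form. Suppose the instruments have a bounded density and the errors are regular under shifts. Take any reduced form at which the inequality is strictly feasible and tightens the a priori bound. Then on every Hölder neighborhood of that reduced form, the minimax risk is at least of order $n^{-s/(2s+d)}$. It follows that a given estimator can attain a given faster rate only on a meagre set.

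We then ask when the logarithm is needed, assuming sub-Gaussian errors, a density bounded away from zero and Deaner's entropy condition. Under a uniqueness condition, and for $s\le1$ or $s>2$, the exact local rate is $n^{-s/(2s+d)}$ on an open dense set. With normal errors and additional smoothness, the exact local rate is Deaner's wherever the multiplier has a density bounded below. These are the very points at which averaging seems most promising.

The closest lower bounds concern finite-dimensional parameters. If the structural function is constant, the problem is to estimate the extreme value of a regression function. There the logarithm is needed in the worst case (Ibragimov & Khas'minskii (1982)) but not at a well-defined peak (Müller (1989)). Chernozhukov *et al.* (2013) develop inference for such intersection bounds. Armstrong (2014a, 2014b) and Chetverikov (2018) give minimax results for moment inequalities, and Hirano & Porter (2012) rule out regular estimation at points of non-differentiability. For point-identified NPIV, Chen & Christensen (2018) give lower bounds governed by the degree of ill-posedness. We know of no earlier lower bound that holds locally throughout a moment inequality model with an infinite-dimensional parameter.

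Section 1 sets out the model. Section 2 gives the lower bound and shows that it can fail if the first stage is too rough. Section 3 gives exact rates, and Section 4 specializes them to the Engel curve specification. Proofs are in the Appendix.

## 1. THE PARTIALLY IDENTIFIED NPIV MODEL

We observe $n$ independent draws of an outcome $Y$, regressors $X$ with support $\mathcal X$, and instruments $Z$ with support $\mathcal Z=[0,1]^d$. Write
$$Y=g(Z)+\eta,\qquad E[\eta|Z]=0,\qquad A[h](z)=E[h(X)|Z=z].$$
The structural function $h_0$ lies in a known set $\mathcal H$ of bounded measurable functions. It satisfies $|g-A[h_0]|_\infty\le b$, where $b>0$ is known and $|\cdot|_\infty$ is the supremum norm. The identified set is
$$\Theta(g)=\{h\in\mathcal H:|g-A[h]|_\infty\le b\}.$$

Let $\Gamma$ be a linear functional that is continuous in the supremum norm. The sharp upper bound on $\Gamma(h_0)$ is
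$$\theta(g)=\max_{h\in\Theta(g)}\Gamma(h).\tag{1.1}$$
We call a maximizer a 'solution' at $g$. The choice $\Gamma(h)=h(x_0)$ gives Deaner's upper envelope at $x_0$, and $\Gamma(h)=-h(x_0)$ gives minus his lower envelope.

As in Deaner's sensitivity analysis, we hold the law of $(X,Z,\eta)$ fixed and let $g$ vary. With $h_0$ fixed, this amounts to varying the instrumental endogeneity $g-A[h_0]$. We write $P_g$ and $E_g$ for the law of the sample and its expectation.

### 1.1. *Standing Assumptions*

For $s>0$, let $k$ be the largest integer strictly below $s$. The Hölder space $C^s$ consists of the functions on $\mathcal Z$ with finite norm
$$\|f\|_s=\max_{|\alpha|\le k}|\partial^\alpha f|_\infty+\max_{|\alpha|=k}\sup_{z\ne z'}\frac{|\partial^\alpha f(z)-\partial^\alpha f(z')|}{|z-z'|^{s-k}}.$$

**Assumption 1.1 (Compactness)** i. $\mathcal H$ is nonempty, convex, and compact in the supremum norm. ii. $A$ maps $\mathcal H$ continuously into $C^s$.

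**Assumption 1.2 (Regular Errors)** i. $Z$ has a bounded density. ii. There is $I<\infty$ such that for all $z$ and $t$, the squared Hellinger distance between the laws of $(X,\eta)$ and $(X,\eta+t)$ given $Z=z$ is at most $It^2$.

When $\mathcal X$ is bounded, Assumption 1.1 follows from Deaner's Assumptions 3.1, 3.5.ii and 3.6.iii, once $\mathcal H$ is replaced by its closure. Indeed, an $s$-smooth conditional density gives $\|A[h]\|_s\le C|h|_\infty$.

Assumption 1.2.ii holds if the law of $\eta$ given $(X,Z)$ has uniformly bounded Fisher information for location. It allows for endogenous regressors and for bounded outcomes. Completeness is neither required nor excluded.

### 1.2. *Local Minimax Risk*

We work on the set
$$\mathcal G=\Big\{g\in C^s:\ \min_{h\in\mathcal H}|g-A[h]|_\infty<b,\quad\theta(g)<\max_{h\in\mathcal H}\Gamma(h)\Big\}.$$
The first condition is the strict feasibility required in Deaner's Theorem 3.1. The second says that the moment inequality is informative: it improves on the bound available without data. The set $\mathcal G$ is open in $C^s$ by Lemma A.1.

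Let $B(g_0,\rho)=\{g\in\mathcal G:\|g-g_0\|_s\le\rho\}$. The 'local minimax risk' is
$$\mathcal R_n(g_0,\rho)=\inf_{\hat\theta_n}\ \sup_{g\in B(g_0,\rho)}E_g|\hat\theta_n-\theta(g)|.$$
The estimators in the infimum may depend on $g_0$, $\rho$ and the law of $(X,Z,\eta)$. In particular they may use the true operator $A$. We compare this risk with two rates:
$$r_n=n^{-s/(2s+d)},\qquad\bar r_n=(\log n/n)^{s/(2s+d)}.$$
The first is the optimal rate for a regression function at a point (Stone (1980)). The second is Deaner's rate. Constants below may depend on the model, on $g_0$ and on $\rho$, but not on $n$.

## 2. LOWER BOUNDS ON THE RATE OF CONVERGENCE

### 2.1. *Finitely Supported Multipliers*

For a finite signed measure $\lambda$ on $\mathcal Z$ with total variation norm $\|\lambda\|$, define
$$J(u,\lambda)=\int u\,d\lambda+b\|\lambda\|,\qquad\Psi(g,\lambda)=\max_{h\in\mathcal H}\{\Gamma(h)+J(g-A[h],\lambda)\}.$$
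If $|u|_\infty\le b$ then $J(u,\lambda)\ge0$. So for every $h\in\Theta(g)$ and every $\lambda$,
$$\Gamma(h)\le\Gamma(h)+J(g-A[h],\lambda)\le\Psi(g,\lambda).\tag{2.1}$$
We call $\lambda$ a 'multiplier' at $g$ if $\Psi(g,\lambda)=\theta(g)$. On $\mathcal G$, multipliers exist (Lemma A.1) and are nonzero. If $\lambda$ is a multiplier at $g$ and $\Theta(g')$ is nonempty, then (2.1) gives
$$\theta(g')\le\theta(g)+\int(g'-g)\,d\lambda.\tag{2.2}$$

Thus $\lambda$ records the weight that the bound places on each value of the instrument. An atom of $\lambda$ makes the bound sensitive to the reduced form at a single point.

When $\mathcal H$ is finite-dimensional, some multiplier has finite support (see Shapiro (2009)). In infinite dimensions the dimension count behind this fact is unavailable, and diffuse multipliers arise naturally. Suppose $\Gamma(h)=E[h(X)]$, the instruments are valid, and $h_0+b\in\mathcal H$. Then $\theta(g)=E[Y]+b$, and the law of $Z$ is a multiplier.

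Nonetheless, finite support is always close by.

**THEOREM 2.1** *Suppose Assumption 1.1 holds. For every $g_0\in\mathcal G$ and $\rho>0$, some $g\in B(g_0,\rho)$ has a multiplier with finite support.*

*More precisely, let $\rho$ be sufficiently small, and suppose every $g_0-A[h]$ with $h\in\mathcal H$ is at distance less than $\rho$ from a given $m$-dimensional subspace of $C^s$. Then $m+1$ support points suffice.*

The theorem requires an exact multiplier and a perturbation that is small in the Hölder norm. Discretizing a diffuse multiplier leaves a duality gap, and any fixed gap eventually swamps $r_n$. Shrinking the gap with $n$ shrinks the atoms as well.

We instead construct a game. One player chooses $h$ to maximize the true Lagrangian. The other chooses $\lambda$, but sees only an $m$-dimensional approximation of the residual $g_0-A[h]$. We find an equilibrium in which $\lambda$ has at most $m+1$ atoms, and then change the reduced form so that the approximate residual becomes the true one.

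Lipton *et al.* (2003) and Stein *et al.* (2008) bound the support of a player's strategy by the rank of the *opponent's* payoff, which here may be infinite. We use the player's own rank. The tools are the finite-dimensional approximation of Schauder (1930) and the interpolation device of Kakutani (1941).

### 2.2. *The Local Lower Bound*

**THEOREM 2.2** *Suppose Assumptions 1.1 and 1.2 hold. For every $g_0\in\mathcal G$ and $\rho>0$ there is $c>0$ such that the following hold for all large $n$.*

*a. Every estimator satisfies*
$$\sup_{g\in B(g_0,\rho)}P_g\big(|\hat\theta_n-\theta(g)|\ge cr_n\big)\ge\tfrac14.$$
*In particular, $\mathcal R_n(g_0,\rho)\ge cr_n/4$.*

*b. Suppose a statistic $\bar\theta_n$ satisfies $P_g(\bar\theta_n\ge\theta(g))\ge1-\alpha$ for all $g\in B(g_0,\rho)$. Then for some $g$ in this ball, $P_g(\bar\theta_n\ge\theta(g)+cr_n)\ge\frac12-\alpha$.*

Part b limits the precision of the confidence bands whose construction Deaner leaves open.

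Deaner's rates are stated for a fixed distribution, and at any one distribution an estimator can be superefficient. Because Theorem 2.2 holds on every ball, it also restricts results of that form.

**COROLLARY 2.1** *Suppose Assumptions 1.1 and 1.2 hold. Fix a sequence of estimators $\hat\theta_n$ and a positive sequence $\epsilon_n=o(r_n)$. The set of $g\in\mathcal G$ under which $\hat\theta_n-\theta(g)=O_p(\epsilon_n)$ is meagre in $C^s$. In particular, its complement in $\mathcal G$ is dense in $\mathcal G$.*

### 2.3. *The Role of First-Stage Smoothness*

Smoothness of the first stage is usually imposed to obtain upper bounds. Here it also drives the lower bound, and it cannot be dropped.

Let $Z$ and $U$ be uniform on $[0,1]$ and let $\eta$ be standard normal, all independent. Set $X=U$ if $U\le Z$, and $X=2$ otherwise. Then
$$A[h](z)=\int_0^zh(x)\,dx+(1-z)h(2),$$
so the model is complete and ill-posed. Let $\mathcal H$ consist of the functions from $[0,1]\cup\{2\}$ to $[0,1]$ that have a 1-Lipschitz derivative on $[0,1]$. Take $\Gamma(h)=E[h(X)]$, $b<1/2$ and $g_0\equiv1/2$.

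**PROPOSITION 2.1** *In this example $g_0\in\mathcal G$. If $s<3$, then Theorem 2.2 applies, and $\mathcal R_n(g_0,\rho)$ is at least of order $n^{-s/(2s+1)}$. If $s\ge3$ and $\rho$ is small, then $\mathcal R_n(g_0,\rho)=O(n^{-1/2})$.*

The attainable exponent jumps from below $3/7$ to $1/2$ at $s=3$. From that point on, the structural function can absorb every small perturbation of the reduced form.

### 2.4. *Discussion*

Theorem 2.2 makes no distinction between functionals. It covers $E[h_0(X)]$, which under valid instruments is estimated by a sample mean. The outer bound $E[Y]+b$ remains valid and easy to estimate. But if $\eta$ has finite variance, Corollary 2.1 implies that this outer bound is sharp only on a meagre subset of $\mathcal G$. Under our assumptions, a researcher must choose between sharpness and the parametric rate.

A lower bound for the envelope at one point is also a lower bound for the supremum loss over $\mathcal X$. So Deaner's uniform rate can be improved by at most its logarithm whenever the inequality is informative about $h_0(x)$ for at least one $x$.

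## 3. EXACT LOCAL RATES

### 3.1. *An Estimator of the Bound*

Partition $\mathcal Z$ into equal cubes of side $\ell$. Within each cube, regress $Y_i-h(X_i)$ by least squares on the polynomials in $Z_i$ of degree at most $k$. Call the fitted function $\hat u_h$, and set
$$\hat\theta_n=\max\{\Gamma(h):h\in\mathcal H,\ |\hat u_h|_\infty\le b\}.\tag{3.1}$$
If a regression is singular or the program is infeasible, set $\hat\theta_n=\max_{\mathcal H}\Gamma$. This is Deaner's estimator with a piecewise polynomial first stage and without his sieve and grid approximations. It does not require knowledge of $A$.

**Assumption 3.1** i. The density of $Z$ is bounded above and away from zero. ii. For some $\bar v$, $E[e^{t\eta}|Z]\le e^{\bar vt^2/2}$ for all $t$. iii. The covering numbers of $\mathcal H$ satisfy $\int_0^1\sqrt{\log\mathcal N(\mathcal H,|\cdot|_\infty,\epsilon)}\,d\epsilon<\infty$.

Part iii is Deaner's entropy condition. Part ii is stronger than his moment condition.

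We call $g_0\in\mathcal G$ 'regular' if there are $\rho,\kappa>0$ and $M<\infty$ with the following property. For each $g\in B(g_0,\rho)$ there are a solution $h$ and a nonempty set $F\subset\mathcal Z$ of at most $M$ points such that
$$b-|g(z)-A[h](z)|\ge\kappa\operatorname{dist}(z,F)^s\quad\text{for all }z\in\mathcal Z.\tag{3.2}$$
In words, the inequality binds at finitely many points and its slack grows quickly away from them.

**THEOREM 3.1** *Suppose Assumptions 1.1 and 3.1 hold. Let $g_0\in\mathcal G$ and let $\rho$ be sufficiently small.*

*a. If $\ell\asymp(\log n/n)^{1/(2s+d)}$, then the estimator (3.1) satisfies $\sup_{g\in B(g_0,\rho)}E_g|\hat\theta_n-\theta(g)|=O(\bar r_n)$.*

*b. If $g_0$ is regular and $\ell\asymp n^{-1/(2s+d)}$, then this supremum is $O(r_n)$.*

Part a is a locally uniform version of Deaner's result. Part b uses a finer partition, which is suboptimal for uniform estimation of the reduced form but better for the bound.

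### 3.2. *When the Logarithm Can Be Removed*

**Assumption 3.2 (Uniqueness)** If $g\in\mathcal G$ has a finitely supported multiplier, then the solution at $g$ is unique.

For example, let $\mathcal X$ be compact and let $\mathcal H$ be a closed ball in a Hilbert space that embeds compactly and densely in $C(\mathcal X)$, such as a Sobolev ball. Let $\Gamma(h)=\pm h(x_0)$, and let the law of $X$ given $Z=z$ be atomless for every $z$. Then $h\mapsto\Gamma(h)-\int A[h]\,d\lambda$ is a nonzero continuous linear functional. It has a single maximizer on the ball, so Assumption 3.2 holds by Lemma A.1. Section 4 treats Deaner's own choice of $\mathcal H$.

**THEOREM 3.2** *Suppose Assumptions 1.1 and 3.2 hold, and either $s\le1$ or $s>2$. Then the regular points form an open dense subset of $\mathcal G$. If Assumptions 1.2 and 3.1 also hold, then at each regular $g_0$ and for all sufficiently small $\rho$,*
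$$\mathcal R_n(g_0,\rho)\asymp r_n.$$

### 3.3. *When the Logarithm Is Necessary*

**THEOREM 3.3** *Suppose $Z$ has a bounded density, and $\eta$ given $(X,Z)$ is normal with variance bounded away from zero. Let $s'>s$, let Assumption 1.1 hold with $s'$ in place of $s$, and let $g_0\in\mathcal G\cap C^{s'}$. Suppose that either:*

*a. $s'\le1$; or*

*b. $s'>2s$, and on some cube in $\mathcal Z$ a multiplier at $g_0$ is at least a positive multiple of Lebesgue measure.*

*Then $\liminf_n\mathcal R_n(g_0,\rho)/\bar r_n>0$ for every $\rho>0$. If Assumption 3.1 also holds, then $\mathcal R_n(g_0,\rho)\asymp\bar r_n$ for all sufficiently small $\rho$.*

In case a, an atom can be moved to any of many nearby locations at little cost, and the researcher must search among them.

Case b explains why a diffuse multiplier does not lead to averaging. The inequality then binds on a whole cube. If narrow dips are scattered over that cube, the smooth function $A[h]$ cannot bend around them and must fall, on average, by a fixed fraction of their depth. So the bound responds to the depth of the dips rather than to their integral.

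## 4. AN APPLICATION TO THE ENGEL CURVE SPECIFICATION

Deaner's empirical application has one regressor and one instrument, and it restricts the level and curvature of a budget share. After rescaling and taking the closure, the parameter space is
$$\mathcal H=\{h:[0,1]\to[0,1]\ :\ h'\text{ is Lipschitz with constant }\bar c\},\qquad\bar c>0.\tag{4.1}$$
This set is compact and convex, and it satisfies Assumption 3.1.iii. It is not strictly convex, so uniqueness needs an argument. Let $\mu(z)=E[X|Z=z]$.

**PROPOSITION 4.1** *Let $d=1$, let $\mathcal H$ be given by (4.1), and let Assumption 1.1 hold with $s>1$. Suppose $X$ has a conditional density $f(x|z)$, and every nontrivial finite linear combination of the functions $f(\cdot|z_i)$, for distinct $z_i$, is nonzero almost everywhere. Suppose $\mu'\ne0$ on $(0,1)$. Then Assumption 3.2 holds for $\Gamma(h)=\pm h(x_0)$ whenever $x_0\notin\{\mu(0),\mu(1)\}$.*

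**COROLLARY 4.1** *Let $\mathcal H$ be given by (4.1), and let the density of $Z$ on $[0,1]$ be bounded above and away from zero. Let $X$ given $Z$ be normal with constant variance and mean $a_0+a_1Z$, $a_1\neq0$, truncated to $[0,1]$. Let $\eta$ equal $a_2(X-\mu(Z))$ plus independent, centered, nondegenerate normal noise. Fix $b>0$ and $s>2$, and let $\Gamma(h)=h(x_0)$ with $x_0\notin\{\mu(0),\mu(1)\}$. Then, with $\rho$ sufficiently small in each case:*

*a. At every $g_0\in\mathcal G$, the order of $\mathcal R_n(g_0,\rho)$ lies between $r_n$ and $\bar r_n$.*

*b. On an open dense subset of $\mathcal G$, it is exactly $r_n$.*

*c. At some $g_0\in\mathcal G$, it is exactly $\bar r_n$.*

## CONCLUSIONS

Under our assumptions, the exponent in Deaner's rate is optimal on every neighborhood in the informative, strictly feasible part of the model. Neither knowledge of the first stage nor the choice of a smoother functional improves it. Only the logarithm can be saved, and in the Engel curve specification of Corollary 4.1 it can be saved generically but not always.

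We have not determined the generic logarithmic factor when $1<s\le2$ or when Assumption 3.2 fails. We also remove the logarithm only for a fixed functional. Whether it is generically needed for the supremum loss over $\mathcal X$ remains open.

## APPENDIX: PROOFS

Throughout, $D=\max_{\mathcal H}\Gamma-\min_{\mathcal H}\Gamma$, and $\delta_z$ is the unit mass at $z$. The constants $c$ and $C$ may change from line to line.

**LEMMA A.1** *Suppose Assumption 1.1 holds, $g\in C^s$, and $|g-A[h_S]|_\infty\le b-\zeta$ for some $h_S\in\mathcal H$ and $\zeta>0$.*

*a. If $|g'-g|_\infty\le\zeta$, then $\theta(g')\ge\theta(g)-D|g'-g|_\infty/\zeta$. Hence $\theta$ is continuous at $g$, and $\mathcal G$ is open.*

*b. A multiplier at $g$ exists, and every multiplier satisfies $\|\lambda\|\le D/\zeta$.*

*c. Let $h\in\Theta(g)$. Then $h$ is a solution and $\lambda$ is a multiplier if and only if $h$ maximizes $\Gamma(\cdot)-\int A[\cdot]\,d\lambda$ over $\mathcal H$ and $J(g-A[h],\lambda)=0$. In that case $g-A[h]$ equals $-b$ on the support of $\lambda^+$ and $b$ on the support of $\lambda^-$.*

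*Proof.* a. Let $h$ be a solution at $g$ and put $t=|g'-g|_\infty/\zeta$. Then $(1-t)h+th_S\in\Theta(g')$, which gives the inequality. For continuity, exchange the roles of $g$ and $g'$, using slack $\zeta/2$.

b. Consider a convex program with finite value whose constraints take values in an ordered normed space. If some point satisfies the constraints in the interior sense, then a nonnegative continuous linear functional closes the duality gap (Luenberger (1969), Section 8.3). Apply this to the constraints $b\pm(g-A[h])\ge0$ in $C(\mathcal Z)^2$. The difference $\lambda$ of the two resulting measures satisfies $\Psi(g,\lambda)\le\theta(g)$, and (2.1) gives equality. For any multiplier, $\Gamma(h_S)+\zeta\|\lambda\|\le\Psi(g,\lambda)=\theta(g)$.

c. The two conditions say that both inequalities in (2.1) are equalities. The last claim follows from
$$J(u,\lambda)=\int(b+u)\,d\lambda^++\int(b-u)\,d\lambda^-.\tag{A.1}$$
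∎

### Proof of Theorem 2.1

Choose $h_S\in\mathcal H$ and $\zeta>0$ with $|g_0-A[h_S]|_\infty\le b-2\zeta$. Take $\rho\le\zeta$ so small that the closed $C^s$-ball of radius $\rho$ around $g_0$ lies in $\mathcal G$. Fix $\Lambda>D/\zeta$.

*Step 1: An approximate residual.* The set $K=\{g_0-A[h]:h\in\mathcal H\}$ is compact in $C^s$. So a subspace $E$ as in the statement exists, and there are $u_1,\dots,u_N\in E$ whose open $\rho$-balls cover $K$. Let $\pi(h)$ be the average of the $u_j$ with weights proportional to $(\rho-\|g_0-A[h]-u_j\|_s)_+$. Then $\pi:\mathcal H\to E$ is continuous and
$$\|\pi(h)-(g_0-A[h])\|_s\le\rho.\tag{A.2}$$

*Step 2: A continuous response with few atoms.* For $u\in E$, set $\beta(u)=0$ if $|u|_\infty\le b$. Otherwise choose a maximizer $z_u$ of $|u|$ and set $\beta(u)=-\Lambda\operatorname{sign}(u(z_u))\delta_{z_u}$. In both cases,
$$J(u,\beta(u))=-\Lambda(|u|_\infty-b)_+.$$

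Take a locally finite triangulation of $E$ whose simplices have $|\cdot|_\infty$-diameter at most $\epsilon$. Let $\beta_\epsilon$ agree with $\beta$ at the vertices and be affine on each simplex. Then $\beta_\epsilon$ is continuous in total variation. Each of its values has norm at most $\Lambda$ and at most $m+1$ atoms.

If $v$ is a vertex of a simplex containing $u$, then $J(u,\beta(v))\le J(v,\beta(v))+\Lambda\epsilon$. Since $J(u,\cdot)$ is convex,
$$J(u,\beta_\epsilon(u))\le-\Lambda(|u|_\infty-b)_++2\Lambda\epsilon.\tag{A.3}$$

*Step 3: A fixed point.* A correspondence from a nonempty compact convex subset of a normed space to itself has a fixed point if it has nonempty convex values and a closed graph (Fan (1952), Glicksberg (1952)). Apply this to
$$h\mapsto\operatorname*{argmax}_{h'\in\mathcal H}\Big\{\Gamma(h')-\int A[h']\,d\beta_\epsilon(\pi(h))\Big\}.$$
The objective is jointly continuous and is linear in $h'$, so the hypotheses hold. Let $h_\epsilon$ be a fixed point and put $\lambda_\epsilon=\beta_\epsilon(\pi(h_\epsilon))$.

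Along some sequence $\epsilon\to0$, $h_\epsilon$ converges to some $h\in\mathcal H$, and the $m+1$ weights and locations of $\lambda_\epsilon$ converge. The weak limit $\lambda$ is supported on at most $m+1$ points, and $\|\lambda\|\le\liminf\|\lambda_\epsilon\|$. Passing to the limit, $h$ maximizes $\Gamma(\cdot)-\int A[\cdot]\,d\lambda$ over $\mathcal H$. With $u=\pi(h)$, (A.3) gives
$$J(u,\lambda)\le-\Lambda(|u|_\infty-b)_+\le0.\tag{A.4}$$

*Step 4: The new reduced form.* Define $g=A[h]+u$. By (A.2), $g\in B(g_0,\rho)$, and so $|g-A[h_S]|_\infty\le b-\zeta$. The maximizing property of $h$ yields
$$\Gamma(h)+J(u,\lambda)\ge\Gamma(h_S)+J(g-A[h_S],\lambda)\ge\Gamma(h_S)+\zeta\|\lambda\|.$$
With (A.4), this gives $\|\lambda\|\le D/\zeta<\Lambda$.

On the other hand, $J(u,\lambda)\ge-\|\lambda\|(|u|_\infty-b)_+$. Comparing with (A.4) forces $|u|_\infty\le b$ and $J(u,\lambda)=0$. By Lemma A.1.c, $\lambda$ is a multiplier at $g$. ∎

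### Proof of Theorem 2.2

We use Le Cam's method (see Tsybakov (2009), Chapter 2) in the following form.

**(T)** Suppose $\theta(g')\le\theta(g)-2t$ for all $g'$ in a finite set, and some mixture of the laws $P_{g'}$ is within total variation distance $1/2$ of $P_g$. Then any estimator errs by at least $t$ with probability at least $1/4$, either under $g$ or under some $g'$.

To see this, note that if $\{\hat\theta_n>\theta(g)-t\}$ has probability above $3/4$ under $P_g$, then it has probability above $1/4$ under the mixture.

Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ supported in $(-1,1)^d$ with $\varphi(0)=1$. For $\ell\le1$ put
$$\varphi_y(z)=\ell^s\varphi((z-y)/\ell).$$
By scaling, $\|\varphi_y\|_s\le C_\varphi$ uniformly in $y$ and $\ell$.

By Theorem 2.1, some $g_1\in B(g_0,\rho/2)$ has a finitely supported multiplier. It is nonzero, so it has an atom of weight $w\ne0$ at some $z_1$. Take $\ell=n^{-1/(2s+d)}$, $0<a\le\rho/(2C_\varphi)$ and
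$$g_2=g_1-a\operatorname{sign}(w)\varphi_{z_1}.$$
We may assume $\rho$ is small, so that $g_2\in B(g_0,\rho)$. For large $n$ the bump covers no other atom, and (2.2) gives
$$\theta(g_2)\le\theta(g_1)-a|w|r_n.$$

By Assumption 1.2, the squared Hellinger distance between the laws of one observation under $g_1$ and $g_2$ is at most
$$Ia^2E[\varphi_{z_1}(Z)^2]\le Ca^2\ell^{2s+d}=Ca^2/n.$$
Squared Hellinger distance is subadditive over independent draws. So for a small fixed $a$, the total variation distance between $P_{g_1}$ and $P_{g_2}$ is at most $1/2$.

Part a follows from (T) with $c=a|w|/2$. For part b, $P_{g_2}(\bar\theta_n\ge\theta(g_1))\ge1-\alpha-\frac12$. ∎

### Proof of Corollary 2.1

The set in question is contained in the union over $j\in\mathbb N$ of
$$\mathcal F_j=\{g\in\mathcal G:P_g(|\hat\theta_n-\theta(g)|>j\epsilon_n)\le\tfrac18\text{ for all }n\ge j\}.$$
For fixed $n$, the map $g\mapsto P_g$ is continuous in total variation by Assumption 1.2, and $\theta$ is continuous. By Fatou's lemma the displayed probability is lower semicontinuous in $g$. So $\mathcal F_j$ is closed in $\mathcal G$.

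Since $j\epsilon_n=o(r_n)$, Theorem 2.2 shows that $\mathcal F_j$ contains no ball. Hence it is nowhere dense. The last claim follows from Baire's theorem. ∎

### Proof of Proposition 2.1

Since $\Gamma(h)=\int_0^1A[h]$, we always have $\theta(g)\le\int_0^1g+b$. At $g_0$, the constant $1/2+b$ attains this value and the constant $1/2$ is strictly feasible. As $1/2+b<1$, we have $g_0\in\mathcal G$.

The set $A[\mathcal H]$ is bounded in $C^3$, and so it is relatively compact in $C^s$ for $s<3$. Because $A$ is continuous in the supremum norm, Assumption 1.1 follows. Assumption 1.2 holds because $\eta$ is normal.

Now let $s\ge3$ and $g\in B(g_0,\rho)$. Define $h(2)=g(0)+b$, and $h(x)=g(0)+b+g'(x)$ on $[0,1]$. Then $A[h]=g+b$, and $h\in\mathcal H$ if $\rho$ is small. So $\theta(g)=E_g[Y]+b$ throughout the ball, and the sample mean plus $b$ has risk $O(n^{-1/2})$. ∎

### Proof of Theorem 3.1

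Take $\rho$ so small that a single $h_S$ satisfies $|g-A[h_S]|_\infty\le b-\zeta$ on $B(g_0,\rho)$, for some $\zeta>0$. All bounds below are uniform over this ball. Write $u_h=g-A[h]$. For each cube $Q$ of the partition let
$$W_Q=\sup_{h\in\mathcal H}\sup_{z\in Q}|\hat u_h(z)-u_h(z)|,$$
and set $W(z)=W_Q$ for $z\in Q$.

*Step 1: The error in one cube.* Let $p_Q$ be the vector of monomials of degree at most $k$, in coordinates that rescale $Q$ to the unit cube. Put $N=n\ell^d$ and $G_Q=N^{-1}\sum_{Z_i\in Q}p_Q(Z_i)p_Q(Z_i)'$.

By Assumption 3.1.i, the eigenvalues of $E[G_Q]$ are bounded above and away from zero. Apply Bernstein's inequality to each entry and take a union bound. This shows that the same is true of every $G_Q$ on an event $\Omega_n$, determined by the instruments, with
$$P(\Omega_n^c)\le C\ell^{-d}e^{-cN}=O(1/n).$$
On $\Omega_n$ each cube contains at most $CN$ observations, since $p_Q$ includes the constant.

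The functions $u_h$ are bounded in $C^s$, so on $Q$ each is within $C\ell^s$ of a polynomial of degree at most $k$. Least squares reproduces this polynomial. Hence on $\Omega_n$,
$$W_Q\le C\ell^s+CN^{-1/2}\max_j\Big(|S_j|+\sup_{h\in\mathcal H}|T_j(h)|\Big),$$
where
$$S_j=N^{-1/2}\sum_{Z_i\in Q}p_{Q,j}(Z_i)\eta_i,\qquad T_j(h)=N^{-1/2}\sum_{Z_i\in Q}p_{Q,j}(Z_i)\big(h(X_i)-A[h](Z_i)\big).$$

Condition on the instruments. By Assumption 3.1.ii and Hoeffding's lemma, $S_j$ and $T_j(h)$ have bounded sub-Gaussian norms, and $T_j(h)-T_j(h')$ has sub-Gaussian norm at most $C|h-h'|_\infty$. Dudley's inequality (Vershynin (2018), Theorem 8.1.6) bounds the oscillation of such a process, with probability at least $1-2e^{-t^2}$, by a constant times the sum of the entropy integral and $t\operatorname{diam}(\mathcal H)$. So on $\Omega_n$, for all $t\ge0$,
$$P_g\big(W_Q>C\ell^s+C(1+t)N^{-1/2}\ \big|\ Z_1,\dots,Z_n\big)\le Ce^{-t^2}.\tag{A.5}$$

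*Step 2: The error in the bound.* Let $h$ be a solution and $\lambda$ a multiplier at $g$. Put $\sigma=b-|u_h|$ and $V=\sup_z(W(z)-\sigma(z)/2)_+$. We claim that on $\Omega_n$,
$$|\hat\theta_n-\theta(g)|\le\int W\,d|\lambda|+2DV/\zeta.\tag{A.6}$$
The error never exceeds $D$, so we may assume $t=V/\zeta\le1/2$. Then $h_t=(1-t)h+th_S$ satisfies
$$|\hat u_{h_t}|\le b-(1-t)\sigma-t\zeta+W\le b.$$
So (3.1) is feasible and $\hat\theta_n\ge\theta(g)-DV/\zeta$.

Conversely, any $h'$ feasible in (3.1) has $|u_{h'}|\le b+W$, and so $J(u_{h'},\lambda)\ge-\int W\,d|\lambda|$. The definition of $\Psi$ then gives $\Gamma(h')\le\theta(g)+\int W\,d|\lambda|$. This proves (A.6). The event $\Omega_n^c$ contributes $O(1/n)$ to the risk.

*Step 3: Part a.* By Lemma A.1.b, the right side of (A.6) is at most $(3D/\zeta)\max_QW_Q$. By (A.5) and a union bound, its expectation on $\Omega_n$ is $O(\ell^s+\sqrt{\log n/N})=O(\bar r_n)$.

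*Step 4: Part b.* Now $N^{-1/2}\asymp\ell^s\asymp r_n$. Integrating (A.5) gives, for $y\ge0$,
$$E_g[(W_Q-y\ell^s)_+1_{\Omega_n}]\le C\ell^se^{-cy^2}.$$
With $y=0$, this bounds the expectation of the first term in (A.6) by $C\ell^s$.

For the second term, choose $h$ and $F$ as in (3.2). Then
$$V\le\sum_Q\big(W_Q-\tfrac\kappa2\operatorname{dist}(Q,F)^s\big)_+.$$
At most $CM(j+1)^d$ cubes have $j\ell\le\operatorname{dist}(Q,F)<(j+1)\ell$. Therefore
$$E_g[V1_{\Omega_n}]\le C\ell^s\sum_{j\ge0}(j+1)^de^{-cj^{2s}}=O(r_n).$$
∎

### Proof of Theorem 3.2

The regular points form an open set by definition. The rate follows from Theorems 2.2 and 3.1. It remains to prove density.

By Theorem 2.1, it suffices to approximate a point $g_1\in\mathcal G$ that has a multiplier $\lambda$ with finite support $F=\{z_1,\dots,z_M\}$. Let $h_1$ be the solution at $g_1$ and put $u_1=g_1-A[h_1]$. Then $u_1(z_i)=be_i$ with $e_i\in\{-1,1\}$.

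*Step 1: Adding slack.* Choose $q\in C^s$ with $0\le q\le1$ and zero set $F$, as follows. If $s\le1$, take $q=\min\{1,\operatorname{dist}(\cdot,F)^s\}$. If $s>2$, let $I_i$ index the coordinates of $z_i$ that equal $0$ or $1$. Take $q$ smooth and, near $z_i$, equal to
$$\sum_{j\in I_i}|z^j-z_i^j|+\sum_{j\notin I_i}(z^j-z_i^j)^2.$$
The first sum is affine on $\mathcal Z$, so this is possible.

Put $u_2=(1-\tau q)u_1$ and $g_2=A[h_1]+u_2$. As $\tau\downarrow0$, $g_2\to g_1$ in $C^s$. Fix any $\tau\in(0,1)$ small enough that $g_2\in\mathcal G$. We show that $g_2$ is regular.

By Lemma A.1.c, $h_1$ is a solution and $\lambda$ is a multiplier at $g_2$. By Assumption 3.2 there is no other solution. The slack $\sigma_2=b-|u_2|$ vanishes on $F$ and satisfies $\sigma_2\ge\tau bq$.

Let $h_g$ be any solution at $g$. As $g\to g_2$, continuity of $\theta$ implies that every limit point of $h_g$ is a solution at $g_2$. By compactness $h_g\to h_1$, and so $u_g=g-A[h_g]\to u_2$ in $C^s$.

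Take small disjoint closed boxes $U_i\subset\mathcal Z$ that are neighborhoods of the $z_i$ in $\mathcal Z$. For $g$ near $g_2$, the slack $\sigma_g=b-|u_g|\ge0$ equals $b-e_iu_g$ on $U_i$. Off the boxes it is uniformly bounded away from zero. So it suffices to check (3.2) on each $U_i$.

*Step 2: The case $s\le1$.* For $z\in U_i$ and $g$ near $g_2$,
$$\sigma_g(z)\ge\sigma_g(z)-\sigma_g(z_i)\ge\sigma_2(z)-\|u_g-u_2\|_s|z-z_i|^s\ge\tfrac{\tau b}2|z-z_i|^s.$$

*Step 3: The case $s>2$.* On $U_i$ the function $\sigma_2-\tau bq$ is nonnegative and twice continuously differentiable, and it vanishes at $z_i$. So at $z_i$, the inward derivatives of $\sigma_2$ in the coordinates $I_i$ are at least $\tau b$. Its Hessian in the remaining coordinates has eigenvalues at least $2\tau b$. If $U_i$ is small and $g$ is near $g_2$, then $\sigma_g$ satisfies half of each bound throughout $U_i$.

Let $z_i'$ minimize $\sigma_g$ over the face $\{z\in U_i:z^j=z_i^j\text{ for }j\in I_i\}$. For $z\in U_i$, let $\tilde z$ be its projection on this face. The derivative bound and strong convexity give
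$$\sigma_g(z)\ge\sigma_g(z_i')+\tfrac{\tau b}2|\tilde z-z_i'|^2+\tfrac{\tau b}2\sum_{j\in I_i}|z^j-z_i^j|\ge\tfrac{\tau b}2|z-z_i'|^2.$$
Since $s>2$ and $\mathcal Z$ is bounded, (3.2) holds with the set $\{z_1',\dots,z_M'\}$. ∎

### Proof of Theorem 3.3

The upper bound is Theorem 3.1.a. For the lower bound, we may assume $\rho$ is small. Take $\ell=(\log n/n)^{1/(2s+d)}$, so that $\ell^s=\bar r_n$, and define $\varphi_y$ as in the proof of Theorem 2.2.

*Step 1: A mixture bound.* This is a standard second-moment calculation (see Ingster & Suslina (2003)). Let $g_1\in B(g_0,\rho/2)$. Suppose the points $y_{ij}$, for $i\le M$ and $j\le N$, give bumps with disjoint supports. Suppose also that $N/M\ge n^\nu$ for all large $n$, where $\nu>0$.

For $\omega\in\{1,\dots,N\}^M$, a fixed sign $e$ and $0<a\le1$, set
$$\psi_\omega=a\sum_i\varphi_{y_{i\omega_i}},\qquad g_\omega=g_1-e\psi_\omega.$$
Disjointness gives $\|\psi_\omega\|_s\le2aC_\varphi$, so $g_\omega\in B(g_0,\rho)$ for small $a$.

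Let $L_\omega=dP_{g_\omega}/dP_{g_1}$, and suppose $\omega$ and $\omega'$ agree in $K$ coordinates. By conditional normality,
$$E_{g_1}[L_\omega L_{\omega'}]=\Big(E\exp\frac{\psi_\omega(Z)\psi_{\omega'}(Z)}{\operatorname{Var}(\eta|X,Z)}\Big)^n\le(1+Ca^2K\ell^{2s+d})^n\le n^{Ca^2K},$$
where $C$ does not depend on $a$. For independent uniform $\omega$ and $\omega'$, $K$ is binomial with parameters $M$ and $1/N$. So the chi-squared divergence of the uniform mixture from $P_{g_1}$ is at most
$$\exp(Mn^{Ca^2}/N)-1.$$
This tends to zero if $Ca^2<\nu$.

By (T), it now suffices to choose the points, with $\nu$ independent of $a$, so that $\theta(g_\omega)\le\theta(g_1)-c\ell^s$ for every $\omega$.

*Step 2: Case a.* Apply Theorem 2.1 in $C^{s'}$, which embeds continuously in $C^s$. This gives $g_1\in B(g_0,\rho/2)\cap C^{s'}$ with a finitely supported multiplier $\lambda$ that has weight $w\ne0$ at some $z_1$. The functions $g_1-A[h]$ share an $s'$-Hölder constant $C_1>0$.

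Define $\Delta$ by $C_1\Delta^{s'}=a\ell^s/2$. Take $M=1$ and $e=\operatorname{sign}(w)$. Choose $N\asymp(\Delta/\ell)^d$ points of $\mathcal Z$ within distance $\Delta$ of $z_1$ whose bumps are disjoint. Any $\nu<d(1-s/s')/(2s+d)$ is then admissible.

If the chosen bump is at $y$, put $\lambda_y=\lambda+w(\delta_y-\delta_{z_1})$. Then $\|\lambda_y\|\le\|\lambda\|$, and for large $n$ the bump covers no atom of $\lambda_y$ other than $y$. By (2.1),
$$\theta(g_\omega)\le\Psi(g_\omega,\lambda_y)\le\theta(g_1)+|w|C_1\Delta^{s'}-|w|a\ell^s=\theta(g_1)-|w|a\ell^s/2.$$

*Step 3: Case b.* Take $g_1=g_0$ and $e=1$. Let the multiplier $\lambda$ be at least $\tau>0$ times Lebesgue measure on the cube $Q_0$.

Fix $\xi\in(s/s',1/2)$. Divide $Q_0$ into $M$ equal cubes $Q_i$ of side $\Delta\asymp\ell^\xi$. Inside each $Q_i$, place $N\asymp(\Delta/\ell)^d$ disjoint bumps. Then $N/M\asymp\ell^{-(1-2\xi)d}$, which exceeds a positive power of $n$.

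Let $h\in\Theta(g_\omega)$ and put $v=b+g_0-A[h]$. Then $v\ge\psi_\omega\ge0$, so $\max_{Q_i}v\ge a\ell^s$ for each $i$. Uniformly in $h$, $v$ is within $C\Delta^{s'}$ of a polynomial of bounded degree on $Q_i$. The maximum of such a polynomial over a cube is at most a constant times its mean absolute value. Hence
$$a\ell^s\le C\Delta^{-d}\int_{Q_i}v+C\Delta^{s'}.$$
Since $\Delta^{s'}=o(\ell^s)$, summing over $i$ gives $\int_{Q_0}v\ge c\ell^s$ for large $n$.

Off $Q_0$ we have $g_\omega=g_0$, and on $Q_0$ we have $\lambda^-=0$. So (A.1) gives $J(g_0-A[h],\lambda)\ge\tau\int_{Q_0}v$. Therefore
$$\Gamma(h)\le\Psi(g_0,\lambda)-J(g_0-A[h],\lambda)\le\theta(g_0)-c\ell^s.$$
∎

### Proof of Proposition 4.1

Let $\lambda=\sum_iw_i\delta_{z_i}\ne0$ be a multiplier at $g\in\mathcal G$, and put $p=\sum_iw_if(\cdot|z_i)$. Let $h_1$ and $h_2$ be solutions. Their average $h$ is also a solution, so it maximizes $\Gamma(h)-\int hp$ over $\mathcal H$. We use repeatedly that the derivative of an absolutely continuous function vanishes almost everywhere on each of its level sets.

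We claim that $|h''|=\bar c$ almost everywhere on the open set
$$O=\{x\in(0,1):x\ne x_0,\ 0<h(x)<1\}.$$
If not, there are a compact interval $T\subset O$, a number $\epsilon>0$ and a set $S\subset T$ of positive measure on which $|h''|\le\bar c-\epsilon$.

Let $P$ be a second antiderivative of $p$. Let $v$ be the residual from projecting $P$ on the affine functions in $L_2(S)$, extended by zero. Then $v$ is bounded, and $\chi(x)=\int_0^x(x-t)v(t)\,dt$ vanishes off $T$. So $\Gamma(\chi)=0$, and $h\pm\tau\chi\in\mathcal H$ for small $\tau$. Optimality and integration by parts give
$$0=\int\chi p=\int vP=\int v^2.$$
Thus $P$ agrees with an affine function almost everywhere on $S$, and so $p=0$ almost everywhere on $S$. This contradicts the hypothesis and proves the claim.

It follows that $h_1''=h_2''$ almost everywhere on $O$. Where $h\in\{0,1\}$ we have $h_1=h_2$, so the second derivatives agree almost everywhere there too. Hence $h_1-h_2$ is affine. It vanishes at $x_0$, so it equals $a(x-x_0)$ for some $a$.

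At an atom $z_i$, the functions $g-A[h_1]$ and $g-A[h_2]$ attain the same extreme value, by Lemma A.1.c. So $a(\mu(z_i)-x_0)=0$, and if $z_i\in(0,1)$ then also $a\mu'(z_i)=0$. Whether $z_i$ is an endpoint or an interior point, $a=0$. ∎

### Proof of Corollary 4.1

The conditional density is positive and infinitely differentiable on $[0,1]^2$. So Assumption 1.1 holds for every smoothness index. Assumptions 1.2 and 3.1 hold because $\eta$ is a bounded term plus independent normal noise.

A nontrivial combination of the $f(\cdot|z_i)$ is a positive function times a nontrivial exponential sum, which has finitely many zeros. Also, $\mu'(z)$ is a nonzero multiple of $\operatorname{Var}(X|Z=z)$. So Proposition 4.1 applies, and parts a and b follow from Theorems 2.2, 3.1 and 3.2.

For part c, define on $[0,1]$ the convex function
$$\phi(t)=\min\Big\{\int_0^1A[h]:h\in\mathcal H,\ h(x_0)=t\Big\}.$$
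Since $\phi(0)=0<\phi(1/2)$, it has a subgradient $1/\tau\in(0,\infty)$ at $1/2$. Let $h_1$ attain $\phi(1/2)$. Then $h_1$ maximizes $h(x_0)-\tau\int_0^1A[h]$ over $\mathcal H$.

Put $g_0=A[h_1]-b$. Because $A[h_1]>0$, the function $(1-\epsilon)h_1$ is strictly feasible for small $\epsilon>0$. By Lemma A.1.c, $\tau$ times Lebesgue measure is a multiplier at $g_0$, and $\theta(g_0)=1/2<1$. So $g_0\in\mathcal G$, and Theorem 3.3.b applies. ∎

## REFERENCES

Armstrong, Timothy B. 2014a. Weighted KS statistics for inference on conditional moment inequalities. *Journal of Econometrics*, **181**.

Armstrong, Timothy B. 2014b. *A note on minimax testing and confidence intervals in moment inequality models.* arXiv:1412.5656.

Chen, Xiaohong, & Christensen, Timothy M. 2018. Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. *Quantitative Economics*, **9**.

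Chernozhukov, Victor, Lee, Sokbae, & Rosen, Adam M. 2013. Intersection bounds: estimation and inference. *Econometrica*, **81**.

Chetverikov, Denis. 2018. Adaptive tests of conditional moment inequalities. *Econometric Theory*, **34**.

Deaner, Ben. 2019. *Nonparametric instrumental variables estimation under misspecification.* arXiv:1901.01241, version of November 2019.

Fan, Ky. 1952. Fixed-point and minimax theorems in locally convex topological linear spaces. *Proceedings of the National Academy of Sciences*, **38**.

Glicksberg, Irving L. 1952. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society*, **3**.

Hirano, Keisuke, & Porter, Jack R. 2012. Impossibility results for nondifferentiable functionals. *Econometrica*, **80**.

Ibragimov, I. A., & Khas'minskii, R. Z. 1982. Estimation of the maximum value of a signal in Gaussian white noise. *Mathematical Notes*, **32**.

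Ingster, Yuri I., & Suslina, Irina A. 2003. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Kakutani, Shizuo. 1941. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, **8**.

Lipton, Richard J., Markakis, Evangelos, & Mehta, Aranyak. 2003. Playing large games using simple strategies. *Proceedings of the 4th ACM Conference on Electronic Commerce.*

Luenberger, David G. 1969. *Optimization by Vector Space Methods.* Wiley.

Müller, Hans-Georg. 1989. Adaptive nonparametric peak estimation. *The Annals of Statistics*, **17**.

Reid, Thomas. 1785. *Essays on the Intellectual Powers of Man.*

Schauder, Juliusz. 1930. Der Fixpunktsatz in Funktionalräumen. *Studia Mathematica*, **2**.

Severini, Thomas A., & Tripathi, Gautam. 2012. Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *Journal of Econometrics*, **170**.

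Shapiro, Alexander. 2009. Semi-infinite programming, duality, discretization and optimality conditions. *Optimization*, **58**.

Stein, Noah D., Ozdaglar, Asuman, & Parrilo, Pablo A. 2008. Separable and low-rank continuous games. *International Journal of Game Theory*, **37**.

Stone, Charles J. 1980. Optimal rates of convergence for nonparametric estimators. *The Annals of Statistics*, **8**.

Tsybakov, Alexandre B. 2009. *Introduction to Nonparametric Estimation.* Springer.

Vershynin, Roman. 2018. *High-Dimensional Probability.* Cambridge University Press.

Voronin, Andrei. 2025. *The linear programming approach to partially identified models.* arXiv:2503.14940.
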